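# Representing All Linear Transforms Using Butterfly Factorizations of Asymptotically Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Products of weight-tied butterfly matrices and permutations form the BP hierarchy, whose first levels contain the Fourier transform, the Hadamard transform and convolution. Dao, Gu, Eichhorn, Rudra and Ré showed that the hierarchy contains every $N\times N$ matrix at depth $4N+10$, provided the dimension is doubled. We ask what depth is necessary, and how it depends on the amount of padding. We prove that with no padding the answer is $N/3+O(\sqrt N)$. If the dimension is multiplied by $r\le N$, the answer is $N/(3r)+O(\sqrt{N/r})$. The bound $4N+10$ thus improves to $N/6+O(\sqrt N)$, and the constant $1/6$ is optimal. The factorizations are exact, exist for every real or complex matrix, and use no permutations. For fixed $r$ and rank $\rho\gg\log N$, we also determine the optimal depth for matrices of rank at most $\rho$: it is $(1+o(1))\,\rho(2N-\rho)/(3rN)$.

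## 1 Introduction

Structured matrices replace a dense linear layer by one that is cheaper to store and apply. Stacking structured layers gives a range of models between a single fast transform and an unconstrained matrix. Ideally no capacity is lost along the way, so that the stack contains every matrix as soon as it has about $N^2$ degrees of freedom.

Dao et al. [1] introduced such a range of models. Their class $(\mathrm{BP})^k_r$ consists of the upper-left $N\times N$ corners of products of $k$ modules of size $rN$. Each module is a butterfly matrix times a permutation. The two recursive halves of a butterfly share their weights, so a module has only $O(rN)$ parameters. Their expressivity result [1, Proposition 1] places several classical transforms at depth one or two, and places all matrices in $(\mathrm{BP})^{4N+10}_2$.

We determine the depth needed for all matrices, up to a lower-order term. A butterfly of size $n$ has at most $3n-2$ degrees of freedom, which forces depth greater than $N/(3r)$. Attaining this bound presents two difficulties. Almost every degree of freedom of almost every module must be used, including the tied weights that act on many pairs of coordinates at once. We must also pass from generic matrices to all matrices without losing a constant factor.

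Theorem 1 shows that depth $N/(3r)+O(\sqrt{N/r})$ suffices. For $r=2$ this reduces the leading term of [1] by a factor of 24. It also removes the need for padding, for permutations, and for complex weights when the target is real. Theorem 2 shows that the count of degrees of freedom is attained for low-rank targets too.

## 2 Related Work

The bound of [1] comes from a theorem of Ye and Lim [2]: every complex matrix is a product of $2N+5$ Toeplitz matrices. Each Toeplitz factor takes two modules of size $2N$. A generic matrix needs only $\lfloor N/2\rfloor+1$ Toeplitz factors [2], which gives depth $N+2$ for generic targets. Ju and Kim [3] survey such results, in which passing from generic to arbitrary matrices costs a factor of about four. They also study the difference between exact and limiting factorizations.

Other factorizations alternate fixed transforms with diagonal matrices. Huhtanen and Perämäki [4] write a generic complex matrix as a product of $2N-1$ circulant and diagonal matrices. Girouard and Quesada [5] write every unitary matrix of even size using $2N+4$ Fourier transforms and $2N+5$ diagonal matrices. Both give depth about $2N$ without padding. In quantum circuit synthesis a butterfly factor is called a uniformly controlled one-qubit gate, and about $N$ such gates realize every unitary matrix [6].

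The kaleidoscope hierarchy [7] extends the BP hierarchy by untying the weights, so that a butterfly has $\Theta(N\log N)$ parameters. It captures low-depth linear circuits with near-optimal size. For a dense matrix, its theorem on sparse matrices gives $O(N)$ factors with constant padding. We work throughout with the original tied butterflies.

Our proof borrows several ideas. Studying the derivative of the multiplication map is the method of [2]. Isolating terms by powers of a small parameter comes from border rank [8]. Lemma 8 is the known construction of cyclic mutually unbiased bases [9, 10], followed by a density argument that makes the matrices real. We also use the Beneš network [11], whose counterpart for untied butterflies appears in [7], and the classical column-by-column product form of Gaussian elimination.

## 3 Representing Arbitrary Transforms

We first recall butterfly matrices and make the calculation behind the constant $1/3$. We then outline the construction and state the results.

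### 3.1 Preliminaries

Throughout, $\mathbb F\in\{\mathbb R,\mathbb C\}$, the sizes $N,n,p,q,r,s$ are powers of 2, and logarithms are to base 2. Coordinates are indexed by $[n]=\{0,\dots,n-1\}$. An index $x$ has bits $x_1,x_2,\dots$, with $x_1$ least significant. The left factor of a Kronecker product acts on the more significant bits. We write $e_x$ for standard basis vectors, $E_{xy}$ for matrix units, $\mathbf 1$ for the all-ones vector, and $\mathcal D_n$ for the diagonal matrices.

**Butterfly matrices.** Let $\mathcal B_1=\mathbb F$. Following [1], let $\mathcal B_n$ be the set of matrices

$$
\begin{bmatrix}D_1&D_2\\ D_3&D_4\end{bmatrix}
\begin{bmatrix}B'&0\\0&B'\end{bmatrix},
\qquad D_i\in\mathcal D_{n/2},\quad B'\in\mathcal B_{n/2}.
$$

The left matrix is a *butterfly factor*. Unrolling the recursion gives $\log n$ levels, with level 1 applied first. Level $j$ acts on bit $j$ by a $2\times2$ matrix that depends arbitrarily on $x_{<j}=(x_1,\dots,x_{j-1})$ and not on the higher bits. We write $\mathcal B_n^k$ for the set of products of $k$ elements of $\mathcal B_n$.

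**Case study: three vectors.** Let $p=2^h\ge4$, and let $x^{(j)}$ denote $x$ with bit $j$ flipped. Let $\mathfrak b_p$ be the linear space of matrices $Y=Y_0+Y_1+\dots+Y_h$, where $Y_0=\operatorname{diag}(d)$ and

$$
(Y_jv)(x)=\big[(1-x_j)f_j(x_{<j})+x_j\,g_j(x_{<j})\big]\,v(x^{(j)})\qquad(1\le j\le h)
$$

for arbitrary functions $d,f_j,g_j$. The summands have disjoint supports, so they depend linearly on $Y$. The polynomial map

$$
\varphi(Y)=(I+Y_0)(I+Y_h)\cdots(I+Y_1)
$$

takes values in $\mathcal B_p$, and $\varphi(\varepsilon Y)=I+\varepsilon Y+O(\varepsilon^2)$.

For $\lambda=1,2,3$ put $v_\lambda(x)=\lambda^{x_1+\dots+x_h}$. These vectors are independent, since their entries at indices of Hamming weight $0,1,2$ form a Vandermonde matrix. To first order, a single butterfly can move all three in arbitrary directions.

**Lemma 1.** *For any $w_1,w_2,w_3\in\mathbb F^p$ there is $Y\in\mathfrak b_p$ such that $Yv_\lambda-w_\lambda$ is a multiple of $v_\lambda$ for $\lambda=1,2,3$.*

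*Proof.* Flipping a bit multiplies $v_\lambda(x)$ by $\lambda$ or $\lambda^{-1}$. Hence

$$
(Yv_\lambda)(x)=v_\lambda(x)\big[d(x)+\lambda F(x)+\lambda^{-1}G(x)\big],
$$

where

$$
F(x)=\sum_j(1-x_j)f_j(x_{<j}),\qquad G(x)=\sum_jx_j\,g_j(x_{<j}).
$$

Every function $G$ with $G(0,\dots,0)=0$ has this form: write it as a multilinear polynomial and group the monomials by their highest variable. Likewise, every $F$ with $F(1,\dots,1)=0$ has the stated form.

The three vectors $(1,\lambda,\lambda^{-1})$ are independent. So for each $x$ we can solve

$$
w_\lambda(x)/v_\lambda(x)=d(x)+\lambda\tilde F(x)+\lambda^{-1}\tilde G(x),\qquad \lambda=1,2,3.
$$

Take $F=\tilde F-\tilde F(1,\dots,1)$ and $G=\tilde G-\tilde G(0,\dots,0)$. Subtracting these constants changes the image of $v_\lambda$ by a multiple of $v_\lambda$. ∎

### 3.2 Building the Factorization

A *shear on* $J\subseteq[n]$ is a matrix $I+Z$ with $Z$ supported on the rows $J^c$ and the columns $J$. Gaussian elimination writes any matrix, up to permutations and a block diagonal factor, as a product of shears on successive groups of columns.

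**Isolating three columns.** Change basis so that $v_1,v_2,v_3$ become coordinate vectors, and rescale those three coordinates by $1/\varepsilon$. In this basis $\varphi(\varepsilon Y)$ tends to a shear on three columns as $\varepsilon\to0$. By Lemma 1, every such shear arises. The change of basis, however, takes a constant number of further modules.

**Sharing the change of basis.** Write $N=pq$ with $p,q\approx\sqrt N$, and view an $N\times N$ matrix as a $p\times p$ matrix of $q\times q$ blocks. The upper levels of a module run $q$ independent butterflies of size $p$. The lower levels meanwhile apply a fixed matrix that mixes these copies. For a suitable mixing matrix, $q+1$ consecutive modules produce an arbitrary shear on three *block* columns, using only one change of basis. About $p/3$ such rounds suffice, for a total of $pq/3+O(p+q)$ modules.

**Removing the error.** So far this gives only a limit. The approximations depend smoothly on the target, even at $\varepsilon=0$, so the implicit function theorem supplies a nearby target whose approximation is exactly the matrix we want. For a singular target we insert a factor of the correct rank and argue within the manifold of matrices of that rank.

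**Comparison to related methods.** If every module is a fixed transform times a free diagonal matrix, it has at most $rN$ free parameters. Constructions of this kind cannot go below depth $N/r$. Constructions that vary a single butterfly factor per module cannot go below $N/(2r)$. Lemma 1 passes both barriers by using the tied levels as well.

### 3.3 Expressivity and the Depth of the Hierarchy

**Definition 1** ([1]). The class $(\mathrm{BP})^k_r$ consists of the $N\times N$ matrices

$$
S\,(B_1P_1\cdots B_kP_k)\,S^T,
$$

where $B_i\in\mathcal B_{rN}$, each $P_i$ is a permutation matrix, and $S=[\,I_N\ \ 0\,]$. We call $k$ the *depth* and $r$ the *expansion*.

In [1] the $P_i$ come from a structured family containing the identity. Our upper bounds take every $P_i=I$, and our lower bounds allow arbitrary permutations. The results therefore hold for any such family.

Let $k(N,r)$ be the least $k$ for which $(\mathrm{BP})^k_r$ contains all of $\mathbb F^{N\times N}$.

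**Theorem 1.** *Let $N\ge2$ and $r\le N$ be powers of 2. Over both $\mathbb R$ and $\mathbb C$,*

$$
\frac N{3r}\;<\;k(N,r)\;\le\;\frac N{3r}+64\sqrt{\frac Nr}+8 .
$$

*Without expansion,*

$$
\frac N3+\frac{\log N}9\;\le\;k(N,1)\;\le\;\frac N3+64\sqrt N .
$$

We have not optimized the constant 64. The proof also gives $k(N,2)\le2N+4\log N+4$, which is below $4N+10$ for every $N$.

Matrices of rank at most $\rho$ have $\rho(2N-\rho)$ degrees of freedom, and the hierarchy matches this count as well.

**Theorem 2.** *Fix $r$, and let $\rho=\rho(N)\le N$ satisfy $\rho/\log N\to\infty$. Over both $\mathbb R$ and $\mathbb C$, the least $k$ for which $(\mathrm{BP})^k_r$ contains every $N\times N$ matrix of rank at most $\rho$ is*

$$
(1+o(1))\,\frac{\rho(2N-\rho)}{3rN}.
$$

Appendix A factors the elementary matrices that we need, and Appendix B proves both theorems. Appendix C deduces the number of distinct levels of the hierarchy.

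## 4 Conclusion

Products of weight-tied butterflies contain all matrices at asymptotically the first depth that their degrees of freedom allow, and expansion by a factor $r=o(N)$ divides this depth by $r$. The second-order term of $k(N,1)$ lies between $(\log N)/9$ and $64\sqrt N$, and its order remains open. Our factors may be badly conditioned, and we make no claim that gradient descent finds them. We do not address the separate conjecture of [1] on simulating arithmetic circuits with constant expansion.

## A Matrix Factorizations of Elementary Transforms

### A.1 Diagonal Matrices, Kronecker Products and Direct Sums

A *Kronecker matrix* is a Kronecker product of $2\times2$ matrices, which may be singular.

**Lemma 2.**

*(a) If $B\in\mathcal B_n$, $D$ is diagonal and $K$ is a Kronecker matrix, then $DBK\in\mathcal B_n$. In particular, $DK\in\mathcal B_n$.*

*(b) If $B_y\in\mathcal B_p$ for $y\in[q]$ and $C\in\mathcal B_q$, then $\big(\sum_yB_y\otimes E_{yy}\big)(I_p\otimes C)\in\mathcal B_{pq}$.*

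*Proof.* (a) Write $B=F(I_2\otimes B')$ with $F$ a butterfly factor, and $K=K_0\otimes K'$ with $K_0$ of size 2. Then

$$
DBK=\big[DF(K_0\otimes I)\big](I_2\otimes B'K').
$$

The bracket is a butterfly factor, and induction applies to $B'K'$.

(b) The first $\log q$ levels form $I_p\otimes C$. Each later level may depend arbitrarily on the value $y$ of the lowest $\log q$ bits, so these levels form an independent butterfly for each $y$. The case $p=1$ follows from (a). ∎

Say that a matrix has *cost* $k$ if it lies in $\mathcal B_n^k\mathcal D_n$. Costs are always upper bounds. Lemma 2 gives the following rules.

- Diagonal matrices have cost 0, and costs add under multiplication.
- If $g$ has cost $k$, so do $g\otimes I$ and $I\otimes g$.
- A matrix of cost $k$, multiplied on the right by an element of $\mathcal B_n^l$ with $l\ge1$, lies in $\mathcal B_n^{k+l}$.

Let $\kappa(s)$ be the least $k$ with $\mathcal B_s^k=\mathbb F^{s\times s}$. We show in (2) below that it is finite. By Lemma 2(b), for arbitrary $s\times s$ matrices $A_y$,

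$$
\sum_{y\in[n/s]}A_y\otimes E_{yy}\in\mathcal B_n^{\kappa(s)}. \tag{1}
$$

### A.2 Permutation Matrices

**Lemma 3.** *For $n\ge2$, every permutation matrix lies in $\mathcal B_n^{2\log n}$. A permutation that exchanges disjoint pairs of bit positions lies in $\mathcal B_n^4$.*

*Proof.* By Beneš's theorem [11], every permutation of $\{0,1\}^m$ is a product of $2m-1$ maps, each of which flips one bit according to a Boolean function of the other bits. Such a map has matrix $KDK$, where $K$ is the normalized Hadamard matrix on the flipped bit and $D$ is a diagonal sign matrix. The product therefore has the form $K_0(D_1K_1)\cdots(D_{2m-1}K_{2m-1})$, which lies in $\mathcal B_n^{2m}$.

Bits $i$ and $j$ are exchanged by three additions modulo 2: add $x_j$ to $x_i$, then $x_i$ to $x_j$, then $x_j$ to $x_i$. Performing one such step on all the disjoint pairs at once is again of the form $KDK$. Three steps take four butterflies. ∎

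### A.3 Shears and Changes of Basis

**Lemma 4.**

*(a) A shear on a single index has cost 4, and so does its transpose.*

*(b) Let $v_1,\dots,v_c\in\mathbb F^p$ be independent, with $c\le3$, and let $u_1,\dots,u_c\in[p]$ be distinct. There is an invertible $g$ with $ge_{u_i}=v_i$ for all $i$, such that $g$ and $g^{-1}$ each have cost 24.*

*Proof.* (a) Consider $I+ve_w^T$ with $v(w)=0$. On bit $j$, let $K_j$ send $e_{w_j}$ to $(1,1)^T$ and fix the other basis vector. The Kronecker product $K$ of these matrices satisfies $Ke_w=\mathbf 1$ and $e_w^TK=e_w^T$. Thus $K(I+E_{ww})K^{-1}=I+\mathbf 1e_w^T$.

If all other entries of $v$ are nonzero, put $V=\operatorname{diag}(v+e_w)$. Then

$$
I+ve_w^T=V\big(I-\tfrac12E_{ww}\big)\,K\,(I+E_{ww})\,K^{-1}\,V^{-1}.
$$

This matrix and its transpose have cost 2. A general $v$ is a sum of two such vectors, and its shear is the product of their shears.

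(b) We reduce the columns $v_1,\dots,v_c$ to $e_{u_1},\dots,e_{u_c}$ by row operations. Suppose the first $i-1$ columns are done. By independence, column $i$ has a nonzero entry in a row $w\notin\{u_1,\dots,u_{i-1}\}$. If its entry in row $u_i$ is zero, add row $w$ to row $u_i$. Rescale row $u_i$, and clear the rest of the column by a shear on $\{u_i\}$. These operations fix the earlier columns.

The whole reduction, which we take as $g^{-1}$, is a product of invertible diagonal matrices and at most six shears on single indices. So is its inverse. ∎

### A.4 Padded Matrices

**Lemma 5.** *If $2\le r\le N$ and $M\in\mathbb F^{N\times N}$, then $M\oplus0\in\mathcal B_{rN}^{\kappa(N/r)+8}$.*

*Proof.* Put $s=N/r$ and write an index in $[rN]$ as $(u,b,c)\in[s]\times[r]\times[r]$, with $u$ most significant. Each of the sets $[N]$, $\{b=0\}$ and $\{c=0\}$ is defined by the vanishing of $\log r$ bits. Any one can be carried to any other by exchanging disjoint pairs of bit positions. By Lemma 3, there are permutations $Q,Q'\in\mathcal B_{rN}^4$ and $s\times s$ matrices $M_{bc}$ such that

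$$
M\oplus0=Q\Big(\sum_{b,c}M_{bc}\otimes E_{0b}\otimes E_{c0}\Big)Q'.
$$

The middle matrix equals

$$
\big(I_s\otimes e_0\mathbf 1^T\otimes I_r\big)\Big(\sum_{b,c}M_{bc}\otimes E_{bb}\otimes E_{cc}\Big)\big(I_s\otimes I_r\otimes\mathbf 1e_0^T\big).
$$

The sum lies in $\mathcal B_{rN}^{\kappa(s)}$ by (1). The two outer matrices are Kronecker matrices, and each is absorbed by the butterfly to its left. ∎

## B Proofs

### B.1 From Limits to Exact Factorizations

Let $\Theta$ be an open subset of a finite-dimensional space. A smooth map $f:\Theta\to\mathbb F^{n\times n}$ has *limiting cost* $k$ if there is a family $f_\varepsilon(\theta)$, jointly smooth in $(\theta,\varepsilon)\in\Theta\times\mathbb R$, such that $f_0=f$ and $f_\varepsilon(\theta)$ has cost $k$ whenever $\varepsilon\ne0$. Smoothness refers to the underlying real coordinates. Limiting costs add under multiplication and are preserved by smooth substitutions for $\theta$.

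Call an $N\times N$ matrix of rank $\rho\ge1$ *pivoted* if its leading principal minors of orders $1,\dots,\rho$ are nonzero. By complete pivoting, every matrix of rank $\rho$ becomes pivoted after permuting its rows and columns.

Let $\theta$ list the entries in the first $\rho$ rows and the first $\rho$ columns. For pivoted matrices, $\theta$ ranges over an open set $\Theta_\rho\subseteq\mathbb F^{\rho(2N-\rho)}$. Each $\theta\in\Theta_\rho$ has exactly one completion $M(\theta)$ of rank at most $\rho$, whose remaining block is $M_{21}M_{11}^{-1}M_{12}$.

**Lemma 6.** *Suppose that on $\Theta_\rho$,*

$$
M(\theta)=S\,L(\theta)\Delta(\theta)R(\theta)\,S^T,
$$

*where $L,\Delta,R$ are smooth maps into $\mathbb F^{n\times n}$. Suppose $L$ and $R$ have limiting costs $k_1$ and $k_2$, and every $\Delta(\theta)$ has cost $k_3$ and rank at most $\rho$. Then every $N\times N$ matrix of rank $\rho$ is the upper-left corner of an element of $\mathcal B_n^{k_1+k_2+k_3+4\log n}$.*

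*Proof.* Put $M_\varepsilon(\theta)=SL_\varepsilon(\theta)\Delta(\theta)R_\varepsilon(\theta)S^T$, and let $\psi(\theta,\varepsilon)$ list its entries in the first $\rho$ rows and columns. Then $\psi$ is smooth and $\psi(\theta,0)=\theta$.

Fix $\theta_0\in\Theta_\rho$. By the implicit function theorem, for small $\varepsilon\ne0$ there is $\theta$ with $\psi(\theta,\varepsilon)=\theta_0$. Since $M_\varepsilon(\theta)$ has rank at most $\rho$, uniqueness of the completion gives $M_\varepsilon(\theta)=M(\theta_0)$. Thus every pivoted matrix of rank $\rho$ is the corner of a matrix of cost $k_1+k_2+k_3$.

Finally, multiply on both sides by the permutations that undo the pivoting, extended by the identity to size $n$. Each takes $2\log n$ butterflies, and the right one absorbs the trailing diagonal matrix. ∎

The zero matrix is itself a butterfly, so from now on we consider only positive rank.

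### B.2 Elimination by Groups of Columns

Partition $[N]$ into consecutive intervals $J_1,\dots,J_t$. Let $\Gamma$ be the group of invertible matrices that are block diagonal for this partition. Conjugation by an element of $\Gamma$ takes shears on $J_i$ to shears on $J_i$.

**Lemma 7.** *Suppose $a$ of the intervals meet $[\rho]$ and $c$ of them meet its complement, so that $a+c\le t+1$. On $\Theta_\rho$ there is a factorization*

$$
M(\theta)=A_1\cdots A_a\,\Delta\,C_1\cdots C_c
$$

*with all factors smooth in $\theta$. Each $A_i$ and each $C_i$ is a shear on a fixed interval of the partition, and $\Delta$ is block diagonal of rank $\rho$.*

*Proof.* Write

$$
M=\underbrace{\begin{bmatrix}M_{11}&0\\M_{21}&I\end{bmatrix}}_{L}
\begin{bmatrix}I_\rho&0\\0&0\end{bmatrix}
\underbrace{\begin{bmatrix}I&M_{11}^{-1}M_{12}\\0&I\end{bmatrix}}_{R}.
$$

Let $L_i$ agree with $L$ on the columns $J_1\cup\dots\cup J_i$ and with the identity elsewhere. Then $L_0=I$ and $L_a=L$. Each $L_i$ is invertible, because all leading principal minors of $L$ are nonzero.

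The matrix $L_{i-1}^{-1}L_i$ is invertible and fixes $e_x$ for $x\notin J_i$. It is therefore a shear on $J_i$ times an element of $\Gamma$. Multiply these identities and move the elements of $\Gamma$ to the right by conjugation. This gives $L=A_1\cdots A_a\Delta_L$ with $\Delta_L\in\Gamma$.

Next split $R-I=X_0+X_1+\dots+X_c$. Here $X_0$ is the block diagonal part, and the remaining entries are grouped by the interval containing their column. Every product $X_iX_j$ vanishes, since these matrices have rows in $[\rho]$ and columns outside $[\rho]$. Hence $R=(I+X_0)(I+X_1)\cdots(I+X_c)$. Take $C_i=I+X_i$ and $\Delta=\Delta_L(I_\rho\oplus0)(I+X_0)$.

Every factor is a rational function of $\theta$ without poles on $\Theta_\rho$. ∎

If the intervals are single indices, then $a+c=N$ and $\Delta$ is diagonal. Lemmas 3 and 4(a) then give a first bound:

$$
\kappa(1)=1,\qquad \kappa(N)\le4N+4\log N\quad(N\ge2). \tag{2}
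$$

With Lemma 5, this proves $k(N,2)\le2N+4\log N+4$.

### B.3 A Mixing Matrix

The complex case of the next lemma is the construction of cyclic mutually unbiased bases [9, 10]. We include the argument.

**Lemma 8.** *For $q\ge2$ there is a real invertible $T\in\mathcal B_q$ such that*

$$
\sum_{j=0}^{q}T^j\,\mathcal D_q\,T^{-j}=\mathbb F^{q\times q}.
$$

*Proof.* We take $T=DH$, where $H$ is the normalized Hadamard matrix and $D$ is invertible and diagonal. The spanning condition says that some maximal minor of a matrix of Laurent polynomials in the entries of $D$ is nonzero. A nonzero Laurent polynomial is nonzero at some real point. So it suffices to find a complex $D$ for which the sum is $\mathbb C^{q\times q}$.

The finite field $\mathrm{GF}(q)$ has a self-dual basis over $\mathrm{GF}(2)$ [12]. Use it to identify bit strings with field elements, so that $a\cdot b=\operatorname{Tr}(ab)$. The matrices $W(a,b)$ defined by

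$$
W(a,b)e_x=(-1)^{b\cdot x}e_{x+a},\qquad a,b\in\mathrm{GF}(q),
$$

form a basis of $\mathbb C^{q\times q}$. Those with $a=0$ span $\mathcal D_q$, and $HW(a,b)H^{-1}=\pm W(b,a)$.

Choose $\zeta\in\mathrm{GF}(q^2)$ of order $q+1$, and put $\alpha=\zeta+\zeta^{-1}=\zeta+\zeta^q\in\mathrm{GF}(q)$. Multiplication by $\alpha$ has a symmetric $0/1$ matrix $A$ in our basis. The integer $Q(x)=x^TAx$, taken modulo 4, depends only on $x$ modulo 2. It satisfies $Q(x+a)\equiv Q(x)+Q(a)+2a^TAx\pmod 4$. With $D=\operatorname{diag}(\mathrm i^{Q(x)})$, where $\mathrm i^2=-1$, this gives

$$
DW(a,b)D^{-1}=\mathrm i^{Q(a)}\,W(a,b+\alpha a).
$$

Up to nonzero scalars, conjugation by $T$ therefore acts on the labels by $\tau(a,b)=(b,a+\alpha b)$.

The characteristic polynomial of $\tau$ is $z^2+\alpha z+1$, and its roots $\zeta^{\pm1}$ lie outside $\mathrm{GF}(q)$. So there is a $\mathrm{GF}(q)$-linear identification of $\mathrm{GF}(q)^2$ with $\mathrm{GF}(q^2)$ under which $\tau$ is multiplication by $\zeta$. As $q-1$ and $q+1$ are coprime, $\mathrm{GF}(q^2)^\times=\mathrm{GF}(q)^\times\times\langle\zeta\rangle$. The images of the line $\{a=0\}$ under $\tau^0,\dots,\tau^q$ thus cover every label. ∎

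### B.4 Shears on Three Block Columns

Let $N=pq$ with $p\ge4$ and $q\ge2$, and identify $[N]$ with $[p]\times[q]$. Put $\hat T=I_p\otimes T$ and $G=\hat T^{\,q+1}$.

**Lemma 9.** *Let $J\subseteq[p]$ have at most three elements, and put $\hat J=J\times[q]$. On the space of matrices $Z$ supported on $\hat J^c\times\hat J$, the map $Z\mapsto(I+Z)G$ has limiting cost $q+49$.*

*Proof.* Write $J=\{u_1,\dots,u_c\}$, and let $\Pi$ be the coordinate projection onto $J$. By Lemma 4(b), choose $g$ with $ge_{u_\lambda}=v_\lambda$ for $\lambda\le c$, where $v_\lambda$ are the vectors of Lemma 1.

The linear map

$$
Y\mapsto(I-\Pi)\,g^{-1}Yg\,\Pi
$$

sends $\mathfrak b_p$ onto the space of matrices supported on $J^c\times J$. Indeed, for such a matrix $Z'$, apply Lemma 1 with $w_\lambda=gZ'e_{u_\lambda}$. Then $g^{-1}Yge_{u_\lambda}$ differs from $Z'e_{u_\lambda}$ by a multiple of $e_{u_\lambda}$, which $I-\Pi$ removes.

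Put $\hat g=g\otimes I_q$ and $\hat\Pi=\Pi\otimes I_q$. Tensoring the surjection above with $\mathbb F^{q\times q}$ shows that every $Z$ in the statement can be written as

$$
Z=(I-\hat\Pi)\,\hat g^{-1}Y\hat g\,\hat\Pi,\qquad Y\in\mathfrak b_p\otimes\mathbb F^{q\times q}. \tag{3}
$$

By Lemma 8, we can further write

$$
Y=\sum_{j=0}^q\hat T^{\,j}\Big(\sum_{y\in[q]}Y_{j,y}\otimes E_{yy}\Big)\hat T^{-j},\qquad Y_{j,y}\in\mathfrak b_p .
$$

By fixing right inverses of these surjections, we may take every $Y_{j,y}$ to be linear in $Z$.

By Lemma 2(b), each matrix

$$
B_j=\Big(\sum_y\varphi(\varepsilon Y_{j,y})\otimes E_{yy}\Big)\hat T
$$

is a single butterfly. Expanding the product gives

$$
B_0B_1\cdots B_q=\big(I+\varepsilon Y+\varepsilon^2Q(Z,\varepsilon)\big)G,
$$

where $Q$ is a matrix of polynomials.

For $\varepsilon\ne0$, let $\Lambda=\varepsilon^{-1}\hat\Pi+(I-\hat\Pi)$ and define

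$$
f_\varepsilon(Z)=\Lambda^{-1}\hat g^{-1}B_0B_1\cdots B_q\,\hat g\Lambda .
$$

This has cost $24+(q+1)+24$. Since $G$ commutes with $\hat g$ and $\Lambda$,

$$
f_\varepsilon(Z)=\Big(I+\Lambda^{-1}\hat g^{-1}\big(\varepsilon Y+\varepsilon^2Q\big)\hat g\Lambda\Big)G .
$$

The conjugation by $\Lambda$ multiplies the $\hat J^c\times\hat J$ block by $\varepsilon^{-1}$, multiplies the $\hat J\times\hat J^c$ block by $\varepsilon$, and fixes the other two blocks. Hence $f_\varepsilon(Z)$ extends to a polynomial in $(Z,\varepsilon)$. By (3), its value at $\varepsilon=0$ is $(I+Z)G$. ∎

### B.5 Theorem 1: Upper Bounds

By Lemma 5, it suffices to prove

$$
\kappa(N)\le N/3+64\sqrt N. \tag{4}
$$

For $N\le256$ this follows from (2), since $11N/3\le59\sqrt N$ and $4\log N\le5\sqrt N$.

Let $N=2^m$ with $m\ge9$, and put $p=2^{\lceil m/2\rceil}$ and $q=2^{\lfloor m/2\rfloor}$. Partition $[N]$ into $t=\lceil p/3\rceil$ intervals of length $3q$, with the last possibly shorter. Apply Lemma 7, and set

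$$
\tilde A_i=G^{-(i-1)}A_iG^{i-1},\qquad
\tilde C_i=G^{c-i+1}C_iG^{-(c-i+1)},\qquad
\tilde\Delta=G^{-a}\Delta G^{-c}.
$$

Because $G\in\Gamma$, the $\tilde A_i$ and $\tilde C_i$ are shears on the same intervals as before, and $\tilde\Delta$ is block diagonal of rank $\rho$. The powers of $G$ telescope, giving

$$
M(\theta)=(\tilde A_1G)\cdots(\tilde A_aG)\;\tilde\Delta\;(\tilde C_1G)\cdots(\tilde C_cG).
$$

By Lemma 9, the factors other than $\tilde\Delta$ have total limiting cost at most

$$
(t+1)(q+49)\le(p/3+2)(q+49).
$$

Write $\tilde\Delta$ as a product of two matrices, each equal to the identity outside at most $\lceil t/2\rceil\le p/4$ of the diagonal blocks. Consider either matrix. Enlarge each of its nontrivial blocks to size $4q$ using coordinates on which it is the identity. After conjugation by a permutation, it has the form (1) with $s=4q$. By Lemma 3 and (2), its cost is at most $\kappa(4q)+4m\le16q+8m$. So $\tilde\Delta$ has cost $32q+16m$.

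Lemma 6, applied with $n=N$ for each rank $\rho$, now gives

$$
\kappa(N)\le\Big(\frac p3+2\Big)(q+49)+32q+20m=\frac N3+\frac{49p}3+34q+20m+98 .
$$

For either parity of $m$ we have $49p/3+34q\le51\sqrt N$. For $m\ge9$ we have $20m+98\le13\sqrt N$. This proves (4). ∎

### B.6 Theorems 1 and 2: Lower Bounds

We take dimensions of Zariski closures over $\mathbb C$. This also covers $\mathbb F=\mathbb R$, because the real matrices of rank at most $\rho$ are Zariski dense in the complex ones.

Let $d_n=\dim\mathcal B_n$. The set $\mathcal B_n$ is a polynomial image of an affine space, so it is irreducible, and its generic element is invertible. The map $(F,B')\mapsto F(I_2\otimes B')$ defining $\mathcal B_n$ is unchanged by

$$
(F,B')\mapsto\big(F(I_2\otimes D^{-1}),\,DB'\big)
$$

for invertible $D\in\mathcal D_{n/2}$. Its generic fibers therefore have dimension at least $n/2$. Thus $d_n\le2n+d_{n/2}-n/2$. With $d_1=1$, this gives $d_n\le3n-2$.

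There are finitely many choices of $P_1,\dots,P_k$, so $(\mathrm{BP})^k_r$ has dimension at most $k(3rN-2)$. If it contains every matrix of rank at most $\rho$, then

$$
k\ge\frac{\rho(2N-\rho)}{3rN-2}.
$$

This proves the lower bound in Theorem 2. Taking $\rho=N$ gives $k(N,r)>N/(3r)$.

For the refined bound, let $r=1$ and $m=\log N$, and fix the $P_i$. The invertible diagonal Kronecker matrices form a group of dimension $m+1$. For $K$ in this group, consider the substitution

$$
(B_i,B_{i+1})\mapsto\big(B_iK,\;P_i^{-1}K^{-1}P_i\,B_{i+1}\big).
$$

It preserves the product. It also keeps both matrices in $\mathcal B_N$, by Lemma 2(a), since $P_i^{-1}K^{-1}P_i$ is diagonal. Using one such $K$ at each of the $k-1$ junctions gives a free action on tuples of invertible butterflies. If $(\mathrm{BP})^k_1$ contains all matrices, it follows that

$$
N^2\le k(3N-2)-(k-1)(m+1),
$$

that is, $k(3N-m-3)\ge N^2-m-1$. On the other hand,

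$$
\Big(\frac N3+\frac m9\Big)(3N-m-3)=N^2-N-\frac{m(m+3)}9\le N^2-m-1 .
$$

Hence $k\ge N/3+m/9$. ∎

### B.7 Theorem 2: Upper Bound

We first use (4) to implement a rectangular shear at a cost close to its area divided by $3n$.

**Lemma 10.** *Let $n=st$, and let $\alpha,\beta\ge1$ be integers with $\alpha\beta+\alpha+\beta\le t$. Let $X,J\subseteq[n]$ be disjoint, with $|X|\le\alpha s$ and $|J|\le\beta s$. On matrices $Z$ supported on $X\times J$, the maps $Z\mapsto I+Z$ and $Z\mapsto I+Z^T$ have limiting cost $\kappa(s)+O(\beta\log n)$.*

*Proof.* Choose disjoint sets $X',J',\Omega\subseteq[t]$ of sizes $\alpha,\beta,\alpha\beta$. Label the elements of $\Omega$ by pairs $(i,j)\in X'\times J'$. After conjugation by a permutation, at cost $4\log n$, we may assume $X\subseteq[s]\times X'$ and $J\subseteq[s]\times J'$. Write $Z=\sum_{i,j}Z_{ij}\otimes E_{ij}$, and put

$$
Y=\sum_{i,j}Z_{ij}\otimes E_{(i,j),(i,j)},\qquad
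A=I_s\otimes\sum_{i,j}E_{i,(i,j)},\qquad
C=I_s\otimes\sum_{i,j}E_{(i,j),j}.
$$

Then $AYC=Z$ and $A^2=C^2=CA=CY=YA=0$. For $g=(I+C)(I-A)$, it follows that

$$
g^{-1}Yg=(I+A)Y(I+C)=Y+AY+YC+Z .
$$

Let $\Lambda$ be diagonal, with entries $\varepsilon$ on $[s]\times X'$, entries $\varepsilon^{-1}$ on $[s]\times J'$, and ones elsewhere. Then

$$
\Lambda^{-1}g^{-1}(I+\varepsilon^2Y)\,g\Lambda=I+Z+\varepsilon(AY+YC)+\varepsilon^2Y .
$$

It remains to bound the cost of the left side. By (1), $I+\varepsilon^2Y$ has cost $\kappa(s)$. Each of $I\pm C$ is $I_s$ tensored with a product of $\beta$ shears on single indices, so it has cost $4\beta$.

Each of $I\pm A$ is $I_s$ tensored with the product, over $j\in J'$, of the matrices $I\pm\sum_iE_{i,(i,j)}$. Such a matrix acts on disjoint pairs of coordinates. It is therefore conjugate by a permutation to a butterfly factor, and has cost $O(\log n)$.

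The same bounds hold for the transposes of all these factors. ∎

Now put $n=rN$ and $d=\rho(2N-\rho)$. Fix a power of two $\beta$, and choose a power of two $s$ within a factor of 2 of $\sqrt{\rho\log N}$. Then $\log n=o(s)$ and $s=o(\rho)$. Set

$$
t=\frac ns,\qquad \alpha=\Big\lfloor\frac{t-\beta}{\beta+1}\Big\rfloor,\qquad w=\beta s .
$$

As $t\to\infty$, we have $\alpha s=(1+o(1))\,n/(\beta+1)$. By (4), each shear in Lemma 10 has limiting cost $(1/3+o(1))s$.

Let $1\le\sigma\le\rho$. Split $[\sigma]$ into $c=\lceil\sigma/w\rceil$ consecutive intervals $J_i$ of length $w$, with the last possibly shorter, and put $\sigma_i=\min(iw,\sigma)$. On $\Theta_\sigma$, block Gaussian elimination gives a smooth factorization

$$
M(\theta)\oplus0=L_1\cdots L_c\,\Delta\,U_c\cdots U_1 .
$$

Here $L_i-I$ and $U_i^T-I$ are supported on $([N]\setminus[\sigma_i])\times J_i$. The matrix $\Delta$ has rank $\sigma$ and is supported on the blocks $J_i\times J_i$. By (1), (2) and Lemma 3, $\Delta$ has cost $O(w+\log n)=o(\rho)$.

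Cut the rows $[N]\setminus[\sigma_i]$ into groups of at most $\alpha s$. This writes each of $L_i$ and $U_i$ as a product of $\lceil(N-\sigma_i)/(\alpha s)\rceil$ matrices covered by Lemma 10. We have

$$
\sum_{i=1}^c(N-\sigma_i)\le N+\frac1w\int_0^\rho(N-x)\,dx=N+\frac d{2w}.
$$

So the total number of these matrices is at most

$$
\frac{2N+d/w}{\alpha s}+\frac{2\rho}w+2 .
$$

Their total limiting cost, uniformly in $\sigma$, is therefore at most

$$
\Big(\frac13+o(1)\Big)\Big(\frac{\beta+1}\beta\cdot\frac dn+\frac{2\rho}\beta\Big)+o(\rho).
$$

Since $d/n\ge\rho/r$, Lemma 6 shows that every matrix of rank at most $\rho$ is the corner of a product of at most

$$
\Big(1+\frac{2r+1}\beta+o(1)\Big)\frac d{3n}
$$

butterflies. As $\beta$ can be arbitrarily large, Theorem 2 follows. ∎

## C BP Hierarchy

The proof of [1, Proposition 3] separates consecutive levels of the hierarchy up to depth $N/(8\log N)$. Theorem 1 locates the depth at which this separation ends.

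**Corollary 1.** *For $c\ge1$, the inclusion $(\mathrm{BP})^c_1\subseteq(\mathrm{BP})^{c+1}_1$ is strict if and only if $c<k(N,1)$. In particular, it is strict for $c<N/3+(\log N)/9$, and it is an equality for $c\ge N/3+64\sqrt N$.*

*Proof.* If $c\ge k(N,1)$, both classes contain all matrices. Conversely, suppose the two classes are equal. Then any $c+1$ consecutive modules in a product can be replaced by $c$ modules, so every higher level equals $(\mathrm{BP})^c_1$. By Theorem 1, some level contains all matrices. Hence $c\ge k(N,1)$. ∎
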